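# Must Asymptotically Optimal Nonlinear Filters Come From Stochastically Convergent State Approximations?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the converse of the basic convergence theorem for approximate Minimum Mean Squared Error (MMSE) filters in discrete time. A compactly valued process with arbitrary dynamics is observed in conditionally Gaussian noise, and an approximate filter is formed by substituting another process for it. This filter is known to be asymptotically optimal when the substitute converges to the state in probability. We ask whether it can be so for any other reason.

When the state enters the observations through a suitable *real analytic* embedding, we prove that it cannot. Convergence of the estimates on a single event of positive probability forces convergence of the approximating processes in law, and almost sure convergence after coupling. For *infinitely differentiable* sensors the converse is false. We construct a scalar sensor, arbitrarily close to the identity in the $C^\infty$ topology, for which an absolutely continuous state law and a singular one have exactly the same optimal filter.

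**Keywords.** Approximate Nonlinear Filtering, Converse Theorems, Posterior Mean, Identifiability, Real Analyticity, Riesz Products.

## I. Introduction

Optimal nonlinear filters can rarely be evaluated exactly. A standard remedy is to keep the measurements and to run Bayes' formula with a simpler process, such as a quantized one, in place of the state [2]. Kalogerias and Petropulu [1] justified this for arbitrary compactly valued states and Gaussian observations whose mean and covariance are Lipschitz functions of the state. They showed that if the approximation converges in probability, then the filter converges, uniformly on finite horizons and on explicit events of high probability. Other sufficient conditions and error bounds can be found in [3]–[7].

This paper concerns necessity. An MMSE filter reports only a posterior mean, so a model that stays wrong in the limit might conceivably produce the right estimates. If so, one could design optimal filters without approximating the state. Also, a model tuned to reproduce optimal estimates would not have to describe the state correctly.

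We show that the answer depends on the regularity of the sensor.

- For analytic embeddings, including sensors with state dependent covariance, the sufficient condition of [1] is necessary up to coupling. This holds in every dimension and for every state law (Theorem 1).
- For $C^\infty$ embeddings it is not necessary, even for scalar i.i.d. states in additive noise (Theorem 2).
- In the scalar additive case, a positive $C^1$ state density restores necessity for $C^2$ sensors (Theorem 3).

The closest earlier results concern one observation through a *linear* sensor. There, Tweedie's formula [8] expresses the posterior mean through the logarithmic gradient of the observation density, so the posterior mean determines the prior. See Wu and Verdú [9] and Dytso, Poor and Shamai [10, Theorem 2 and Corollary 3]. A Poisson analogue appears in [11], and Diaconis and Ylvisaker [12] characterize conjugate priors by linearity of a posterior expectation. For a nonlinear sensor $\boldsymbol\mu$, Tweedie's formula involves $\mathbb E\{\boldsymbol\mu(X)\mid\mathbf y\}$, which the filter does not report. To our knowledge, whether $\mathbb E\{X\mid\mathbf y\}$ suffices has not been studied. In the negative direction, Barnes, Dytso, Liu and Poor [13] found periodically modulated Gaussian priors that share an optimal $L^p$ estimator for $p>2$. Our example concerns squared error and compact support.

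Some of our ideas have classical sources. The contrast between Theorems 1 and 2 resembles that between Holmgren's uniqueness theorem and the smooth counterexamples of Pliś [14]. Our use of peak points is in the spirit of Wiman–Valiron theory [15]. The counterexample borrows the idea of a Riesz-type product that remembers a boundary condition at infinitely fine scales, as in the theory of $g$-measures [16], [17].

Section II introduces the model and three classical facts. Section III states the results. Sections IV and V prove Theorems 1 and 2, and Section VI concludes. Theorem 3 is proved in the Appendix.

*Notation:* $\mathbb N_T=\{0,\dots,T\}$. The Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$ is $|\cdot|$. All measures are finite, $\|\nu\|$ is the total variation norm, and $q\nu$ is the measure with density $q$ relative to $\nu$. The value of a constant $C$ may change from line to line.

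## II. System Model & Preliminaries

### A. Hidden Model & Filtering Operators

The state $X_t$ is an arbitrary process in a compact set $\mathcal Z\subset\mathbb R^M$. The observations are
$$
\mathbf y_t=\boldsymbol\mu_t(X_t)+\sqrt{\mathbf C_t(X_t)}\,\boldsymbol\xi_t\in\mathbb R^N ,
$$
where $\boldsymbol\xi_t$ is standard Gaussian white noise, independent of the state. The maps $\boldsymbol\mu_t$ and $\mathbf C_t\succ\mathbf 0$ are Lipschitz. We call the pair $(\boldsymbol\mu_t,\mathbf C_t)$ the *sensor*, and write $k_t(x,\cdot)$ for the density of $\mathcal N(\boldsymbol\mu_t(x),\mathbf C_t(x))$.

Fix $T<\infty$. For a law $\pi$ on $\mathcal Z^{T+1}$, define
$$
\mathcal E_t^{\pi}(y_{0:t})\triangleq\frac{\int x_t\prod_{i\le t}k_i(x_i,y_i)\,\mathrm d\pi}{\int\prod_{i\le t}k_i(x_i,y_i)\,\mathrm d\pi},\qquad t\in\mathbb N_T. \tag{1}
$$
From now on, $\pi$ is the law of $X_{0:T}$, so that (1) is the optimal filter. The approximate filtering operator of [1] is built from a $\mathcal Z$-valued process $X^{\mathtt A}$, with resolution $\mathtt A\in\mathbb N$, that is independent of the observations under a reference measure. It equals $\mathcal E_t^{\pi^{\mathtt A}}$, where $\pi^{\mathtt A}$ is the law of $X^{\mathtt A}_{0:T}$ under that measure.

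A map *embeds* $\mathcal Z$ if it is one-to-one on $\mathcal Z$ and its Jacobian has rank $M$ at every point of $\mathcal Z$.

**Definition 1 (Analytic Embedding Sensors).** We call $(\boldsymbol\mu,\mathbf C)$ an *analytic embedding sensor* if both maps are real analytic near $\mathcal Z$ and one of the following holds:

- **(a)** $\mathbf C$ is constant and $\boldsymbol\mu$ embeds $\mathcal Z$.
- **(b)** For some $u\in\mathbb R^N$, the map $x\mapsto\mathbf C(x)^{-1}u$ embeds $\mathcal Z$.

In case (b), the analytic mean is unrestricted. For example, a scalar analytic sensor on an interval qualifies whenever its variance has a nonvanishing derivative.

### B. Three Facts From Complex Analysis

**Fact 1 (Two Constants).** Let $F$ be holomorphic, with values in a Banach space, near the closed upper half disc of radius $2R$. Suppose that $\|F\|\le A$ on the diameter and $\|F\|\le Ae^K$ on the arc, where $K\ge0$. Then $\|F(i\tau)\|\le Ae^{K\tau/R}$ for $0\le\tau\le R$.

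Indeed, $\log\|F\|$ is subharmonic, and the arc has harmonic measure $\frac4\pi\arctan\frac{\tau}{2R}$ at $i\tau$.

**Fact 2 (Minimum Modulus [18, Ch. I, Theorem 11]).** Let $F$ be holomorphic in $|\tau|\le12L$, with $F(0)=1$ and $|F|\le e^K$. Then $|F|\ge e^{-CK}$ on some circle $|\tau|=L'$ with $L'\in[L,2L]$, where $C$ is absolute.

**Fact 3 (Support of a Laplace Transform).** Let $\sigma$ be a compactly supported signed measure on $\mathbb R$. If $\int e^{s\theta}\mathrm d\sigma(\theta)=O(e^{-as})$ as $s\to+\infty$, then $\sigma$ vanishes on $(-a,\infty)$.

This is the standard consequence of the Phragmén–Lindelöf and Paley–Wiener theorems.

## III. The Converse Problem & Main Results

The operator (1) depends on the approximation only through its law. The strongest possible converse to [1] is therefore that every asymptotically optimal sequence of approximations can be *coupled* with the state so as to converge to it.

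**Theorem 1 (Converse for Analytic Sensors).** Suppose that $(\boldsymbol\mu_t,\mathbf C_t)$ is an analytic embedding sensor for each $t\in\mathbb N_T$. For arbitrary laws $\pi$ and $\{\pi^{\mathtt A}\}$ on $\mathcal Z^{T+1}$, the following are equivalent as $\mathtt A\to\infty$.

1. On some event of positive probability, $\mathcal E_t^{\pi^{\mathtt A}}(\mathbf y_{0:t})\to\mathcal E_t^\pi(\mathbf y_{0:t})$ in probability, for every $t\in\mathbb N_T$.
2. $\mathcal E_t^{\pi^{\mathtt A}}\to\mathcal E_t^\pi$ uniformly on bounded sets of observations, for every $t\in\mathbb N_T$.
3. $\pi^{\mathtt A}\to\pi$ weakly.
4. There are copies of $X$ and of all the $X^{\mathtt A}$, on one probability space, such that $X_t^{\mathtt A}\to X_t$ almost surely for every $t\in\mathbb N_T$.

In particular, the functions $\mathcal E_0^\pi,\dots,\mathcal E_T^\pi$ determine $\pi$.

Statement 4 implies the hypothesis of [1, Theorem 3]. Statement 2 implies its conclusion, because the events used there are defined by bounding the observations.

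That theorem requires only Lipschitz continuity, so analyticity might look like an artifact of our proof. The next result shows otherwise.

**Theorem 2 (Failure for Smooth Sensors).** Let $M=N=1$ and $\mathcal Z=[0,2]$. Fix $\sigma>0$, $j\in\mathbb N$ and $\eta>0$. There exist a $C^\infty$ diffeomorphism $\mu$ of $\mathcal Z$ with $\|\mu-\mathrm{id}\|_{C^j}<\eta$, an absolutely continuous law $p$, and a singular law $p'$, with the following property. For the sensor
$$
y_t=\mu(X_t)+\sigma\xi_t,
$$
the i.i.d. processes with marginals $p$ and $p'$ have the same filter (1), at all times and for all observations.

For a concrete consequence, let the true state be i.i.d. with law $p$, and take $\sigma>1$. This system satisfies all the assumptions of [1]. Apply uniform quantizers of increasing resolution to an i.i.d. process with the *wrong* law $p'$. The resulting grid filters satisfy statement 2, so they are asymptotically optimal in the sense of [1]. However, the approximations converge to a law that is singular with respect to the true one.

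Such an example needs an irregular state law as well as a nonanalytic sensor.

**Theorem 3 (Converse for Regular States).** Let $M=N=1$, and let $\mathcal Z$ be a compact interval. Suppose that the variances do not depend on the state, and that each $\mu_t$ is $C^2$ with nonvanishing derivative. If $\pi$ has a strictly positive $C^1$ density on the closed cube $\mathcal Z^{T+1}$, then statements 1–4 are equivalent for arbitrary $\{\pi^{\mathtt A}\}$.

**Remark 1.** Injectivity is needed in Definition 1(a). Suppose that $\mathcal Z$ is convex and $\boldsymbol\mu(x)=\boldsymbol\mu(x')$ with $x\ne x'$. Then the priors $(\delta_x+\delta_{x'})/2$ and $\delta_{(x+x')/2}$ have the same constant posterior mean. ∎

**Remark 2.** It is not enough that the *pair* $(\boldsymbol\mu,\mathbf C)$ embeds $\mathcal Z$. Take $N=1$, with mean $x_1$ and variance $x_2$ ranging over a rectangle, and let $\mathcal D=\partial_{x_2}-\frac12\partial_{x_1}^2$. Then $\mathcal Dk=0$, $\mathcal D(x_1k)=-\partial_{x_1}k$ and $\mathcal D(x_2k)=k$. Hence $\mathcal D^2$ annihilates $k$, $x_1k$ and $x_2k$. Adding a small multiple of $(\mathcal D^*)^2\varphi$ to the uniform density, where $\varphi\ne0$ is a test function, changes the prior but not the filter. ∎

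## IV. Proof of Theorem 1

Most of the work concerns a single observation, so we fix one sensor and drop the index $t$. Up to positive factors that depend on $x$ alone or on $y$ alone, the likelihood is $e^{\Phi(x,y)}$, where
$$
\Phi(x,y)=\begin{cases}\boldsymbol\mu(x)^{T}\mathbf C^{-1}y,&\text{in case (a)},\\[2pt] \boldsymbol\mu(x)^{T}\mathbf C(x)^{-1}y-\frac12y^{T}\mathbf C(x)^{-1}y,&\text{in case (b)}.\end{cases}
$$
We absorb the factor depending on $x$ into the prior. For a signed measure $\nu$ and a nonzero positive measure $G$ on $\mathcal Z$, put
$$
\widehat\nu(y)\triangleq\int e^{\Phi(x,y)}\mathrm d\nu(x),\qquad m_G\triangleq\widehat{xG}\big/\widehat G .
$$

**Proposition 1 (One Step Uniqueness).**

- **(i)** If $\widehat\nu\equiv0$ on $\mathbb R^N$, then $\nu=0$.
- **(ii)** If $m_G\equiv m_H$ on $\mathbb R^N$, then $H$ is a multiple of $G$.

We will show that large observations force $H=cG$ near an extreme point of the supports. We then show that a nonzero remainder $H-cG$ would have to reach that same point.

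### A. A Basic Lemma on Peak Points

**Lemma 1.** Let $F$ be a Banach space valued function, holomorphic near $\{z\in\mathbb C^N:|z|\le10R\}$, with $\|F\|\le e^{\lambda R}$ on that ball. Suppose that $\|F(z_0)\|\ge e^{-\lambda R}$ at a real point with $|z_0|\le R$. Then there is a real $z$ with $|z-z_0|\le R$ and $\|F(z)\|\ge\|F(z_0)\|$, such that
$$
\|F(z+h)\|\le\|F(z)\|\,e^{374\lambda|h|},\qquad h\in\mathbb C^N,\ |h|\le R .
$$

*Proof.* Let $\widetilde F(\zeta)=F(\zeta)\exp\big(-3\lambda\sum_j(\zeta_j-z_{0j})^2/R\big)$. Let $A$ be the maximum of $\|\widetilde F\|$ over the real points of the ball, attained at $z$. Then $\|F(z)\|\ge A\ge\|F(z_0)\|$. At real points farther than $R$ from $z_0$ we have $\|\widetilde F\|<e^{-2\lambda R}$, so $|z-z_0|\le R$.

On the complex ball, $\|\widetilde F\|\le e^{364\lambda R}\le Ae^{365\lambda R}$. Write $h=h_1+ih_2$ with $h_1,h_2$ real. If $h_2\neq0$, apply Fact 1 to $\tau\mapsto\widetilde F(z+h_1+\tau h_2/|h_2|)$. In all cases, $\|\widetilde F(z+h)\|\le Ae^{365\lambda|h|}$. Between $z$ and $z+h$, the modulus of the Gaussian factor changes by a factor of at most $e^{9\lambda|h|}$. ∎

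### B. Localization at Large Observations

Let $d=1$ in case (a) and $d=2$ in case (b). Let $\Phi_d$ be the part of $\Phi$ of degree $d$ in $y$, and let $\mathcal U$ be the set of $u$ for which $\nabla_y\Phi_d(\cdot,u)$ embeds $\mathcal Z$. This set is nonempty by Definition 1. It is open because embeddings of a compact set are stable under $C^1$ perturbations.

If $\Phi_d(\cdot,u)$ has a unique maximizer on a nonempty compact set $S\subseteq\mathcal Z$, we call it the *$u$-top* of $S$. **Every such $S$ has a $u$-top for almost every $u\in\mathcal U$.** Indeed, $\max_S\Phi_d(\cdot,u)$ is locally Lipschitz in $u$. Wherever it is differentiable, its gradient equals $\nabla_y\Phi_d(x,u)$ for every maximizer $x$, which determines $x$.

Fix $S$ and $u\in\mathcal U$ such that $S$ has a $u$-top, and translate the state so that this top is $0$. For large $r$, define
$$
s=r^d,\qquad y(z)=r(u+z/s),\qquad\Psi(x,z)=\Phi(x,y(z))-\Phi(0,y(z)).
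$$
Put $\phi(x)=\Phi_d(x,u)-\Phi_d(0,u)$, which is negative on $S\setminus\{0\}$, and $v(x)=\nabla_y\Phi_d(x,u)-\nabla_y\Phi_d(0,u)$. Direct substitution gives $\Psi(0,z)=0$ and
$$
\Psi(x,0)=s\phi(x)+O(\sqrt s),\qquad\nabla_z\Psi(x,z)=v(x)+O(1/r+|z|/s), \tag{2}
$$
uniformly for $x$ in $\mathcal Z$ and in a complex neighborhood of $0$. We write $\partial_j$ for $\partial/\partial z_j$.

**Lemma 2 (Division).** There are a polydisc $P\subset\mathbb C^M$ centered at $0$ and constants $\varepsilon_0,C>0$ with the following property. For large $r$ and complex $|z|\le10\varepsilon_0s$, every bounded holomorphic function $q$ on $P$ can be written as
$$
q=q(0)+\sum_{j=1}^Nq_j\,\partial_j\Psi(\cdot,z),\qquad\|q_j\|_\infty\le C\|q\|_\infty ,
$$
with $q_j$ holomorphic. If $\nabla q(0)=0$, then $q_j(0)=0$ for all $j$.

*Proof.* Write $\nabla_z\Psi(x,z)=\mathbf V(x,z)x$, where $\mathbf V$ is the $x$-Jacobian averaged along the segment from $0$ to $x$. By (2), we can make $\mathbf V$ uniformly close to the Jacobian of $v$ at $0$, which has a left inverse $\mathbf J$. Then $x=(\mathbf J\mathbf V)^{-1}\mathbf J\,\nabla_z\Psi$, with bounded holomorphic coefficients.

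Setting the coordinates to zero one at a time gives $q-q(0)=\sum_ix_i\tilde q_i$ with $\tilde q_i(0)=\partial_{x_i}q(0)$. The Schwarz lemma gives $\|\tilde q_i\|_\infty\le C\|q\|_\infty$. Substituting the formula for $x$ completes the proof. ∎

In the rest of this section, constants $C$ depend only on the sensor, $S$ and $u$. Let $\lambda\in(0,1/10)$ be small compared with their reciprocals. Choose $\rho>0$ with $\{|x|\le\rho\}\subset P$, and then $\varepsilon\in(0,\varepsilon_0]$, so that with $R\triangleq\varepsilon s$,
$$
\begin{aligned}
|\nabla_z\Psi(x,z)|&\le\lambda/100&&\text{for }x\in S,\ |x|\le\rho,\\
\operatorname{Re}\Psi(x,z)&\le-R&&\text{for }x\in S,\ |x|>\rho,
\end{aligned}\tag{3}
$$
for all large $r$ and all complex $|z|\le10R$. The first inequality holds for small $\rho$, since $|\nabla_z\Psi|\le C|x|$ on $P$. By (2), the second then holds for *every* sufficiently small $\varepsilon$. How large $r$ must be may depend on all these choices and on the measures under discussion.

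For a signed measure $\nu$ on $S$, define a functional on the space $H^\infty(P)$ of bounded holomorphic functions by
$$
\ell_z^\nu(q)\triangleq\int_{|x|\le\rho}q(x)e^{\Psi(x,z)}\mathrm d\nu(x).
$$
It is holomorphic in $z$. By (2) and (3), for $|z|\le10R$ we have $\|\ell_z^\nu\|\le\|\nu\|e^{\lambda R/9}$ and
$$
\big|e^{-\Phi(0,y(z))}\,\widehat{q\nu}(y(z))-\ell_z^\nu(q)\big|\le C\|\nu\|e^{-R},\qquad q\in\{1,x_1,\dots,x_M\}. \tag{4}
$$
The same bound holds for the $z$-gradient of the difference. Finally, Lemma 2 gives
$$
\ell_z^\nu(q)=q(0)\,\ell_z^\nu(1)+\sum_j(\partial_j\ell_z^\nu)(q_j). \tag{5}
$$

**Lemma 3 (The Top Cannot Be Cancelled).** Let $\nu$ be a signed measure on $S$ with $0\in\operatorname{supp}\nu$. For arbitrarily large $r$, there is a real $z$ with $|z|\le R$ such that
$$
|\ell_z^\nu(1)|\ge\tfrac12e^{-\lambda R/10},\qquad|\ell_z^\nu(x_i)|\le C\lambda|\ell_z^\nu(1)|\quad\text{for all }i.
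$$

*Proof.* Suppose that $\|\ell_0^\nu\|\le e^{-\lambda R/10}$ for all large $r$. For a polynomial $q$, test the functional on $q\,e^{s\phi-\Psi(\cdot,0)}$, whose norm is at most $e^{O(\sqrt s)}$. This gives
$$
\int_{|x|\le\rho}q\,e^{s\phi}\,\mathrm d\nu=O(e^{-\lambda\varepsilon s/20}).
$$
By Fact 3, $\int_{|x|\le\rho}q\,\chi(\phi)\,\mathrm d\nu=0$ for every continuous $\chi$ supported in $(-\lambda\varepsilon/20,\infty)$. Polynomials are dense, so $\nu$ vanishes near $0$, a contradiction.

Hence $\|\ell_0^\nu\|>e^{-\lambda R/10}$ for arbitrarily large $r$. Apply Lemma 1 to $z\mapsto\ell_z^\nu$, with $z_0=0$. At the resulting point, Cauchy's estimate with radius $1/\lambda$ gives $\|\partial_j\ell_z^\nu\|\le C\lambda\|\ell_z^\nu\|$. By (5),
$$
|\ell_z^\nu(q)-q(0)\ell_z^\nu(1)|\le C\lambda\|\ell_z^\nu\|\,\|q\|_\infty .
$$
For small $\lambda$ this implies $\|\ell_z^\nu\|\le2|\ell_z^\nu(1)|$, and both claims follow. ∎

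**Lemma 4 (Equality of Tops).** Let $G\ne0$ be positive, and let $\nu\ne0$ be a signed measure with $\widehat{x\nu}=m_G\widehat\nu$ on $\mathbb R^N$. If both supports have $u$-tops for some $u\in\mathcal U$, then these tops coincide.

*Proof.* Localize with $S=\operatorname{supp}\nu$, and let $x_G$ be the top of $\operatorname{supp}G$. At the points supplied by Lemma 3, (4) gives $|m_G(y(z))|\le C\lambda$.

On the other hand, $\Phi(x,y(z))=s\big(\Phi_d(x,u)+O(\varepsilon)+o(1)\big)$, uniformly for $x\in\mathcal Z$ and real $|z|\le R$. If $\varepsilon$ is small enough, the probability measure proportional to $e^{\Phi(\cdot,y(z))}G$ therefore has mass $o(1)$ outside the $\lambda$-neighborhood of $x_G$. Hence $|x_G|\le C\lambda$, and $\lambda$ is arbitrarily small. ∎

### C. The Key Lemma

**Lemma 5 (Proportionality Near the Top).** Suppose that $m_G\equiv m_H$, and that both supports have $u$-top $0$. Then $0\notin\operatorname{supp}(H-cG)$ for some constant $c$.

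*Proof.* Localize with $S=\operatorname{supp}G\cup\operatorname{supp}H$, and set
$$
B(z)=\ell_z^G(1),\qquad D(z)=\ell_z^H(1),\qquad w=B\nabla D-D\nabla B .
$$
By positivity and (3), for real $z$ and complex $h$ with $z$ and $z+h$ in the ball of radius $10R$,
$$
|B(z+h)|\le B(z)e^{\lambda|h|/100}, \tag{6}
$$
and likewise for $D$. Since $0$ belongs to both supports, $B(0)$ and $D(0)$ are $e^{o(s)}$. Thus $B$ and $D$ lie in $[e^{-\lambda R/10},e^{\lambda R/10}]$ at real points with $|z|\le2R$. Also, $|w|\le e^{\lambda R}$ on the complex ball.

We claim that, for all large $r$,
$$
|w(z)|\le e^{-\lambda R}\qquad\text{for all real }|z|\le R. \tag{7}
$$
Suppose not, and let $z$ be the real point that Lemma 1 provides for $w$. Define
$$
\nu=H-\frac{D(z)}{B(z)}G,\qquad f(h)=\ell^\nu_{z+h}(1),\qquad a=|\nabla f(0)|=\frac{|w(z)|}{B(z)} .
$$
Then $f(0)=0$, $a\ge e^{-2\lambda R}$ and $\|\nu\|\le e^{\lambda R/4}$.

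*Step 1: Growth of $f$.* Let $0<|h|\le R/2$. Restrict $f$ and $B(z+\cdot)$ to the complex line through $0$ and $h$. By (6) and Fact 2, there is a circle about $0$, with radius in $[|h|,2|h|]$, on which $|B|\ge B(z)e^{-C\lambda|h|}$. On this circle,
$$
|(f/B)'|\le\frac{|w|}{|B|^2}\le\frac{a}{B(z)}e^{C\lambda|h|}.
$$
Integrating along the circle and using (6), we find a constant $c'$ such that $|f-c'B|\le Ca|h|e^{C\lambda|h|}$ there. The maximum principle extends this bound to the disc. At the center $f=0$, so $|c'|B(z)$ obeys the same bound. Consequently,
$$
|f(h)|\le Ca|h|e^{C\lambda|h|}\le\frac{Ca}{\lambda}e^{\kappa|h|},\qquad\kappa\triangleq C_1\lambda, \tag{8}
$$
for a constant $C_1\ge12$.

*Step 2: Growth of the whole functional.* Let
$$
K=\max_{|h|\le R/2}e^{-\kappa|h|}\|\ell_{z+h}^\nu\|.
$$
If the maximum is attained at some $|h|\ge R/4$, then $K\le e^{-3\lambda R}e^{\lambda R}\le a$. Otherwise, apply (5), (8) and Cauchy's estimate with radius $1/\kappa$ at the maximizer. This gives $K\le Ca/\lambda+C\kappa K$. In either case, $K\le Ca/\lambda$.

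*Step 3: Second order terms are small.* If $q(0)=0$, then (5) and Cauchy's estimate give
$$
|\ell^\nu_{z+h}(q)|\le C\kappa K\|q\|_\infty\le Ca\|q\|_\infty,\qquad|h|\le1/\kappa .
$$
If also $\nabla q(0)=0$, this bound applies to each $q_j$ in (5). A second use of Cauchy's estimate then yields
$$
|\ell_z^\nu(q)|\le C\lambda a\|q\|_\infty. \tag{9}
$$

*Step 4: First order terms are small.* The hypothesis gives $\widehat{x\nu}=m_G\widehat\nu$. Since $m_G$ is bounded on $\mathbb R^N$ and $\ell_z^\nu(1)=0$, (4) shows that $|\ell_z^\nu(x_i)|\le Ce^{-R/2}$.

Now $\partial_jf(0)=\ell_z^\nu(\partial_j\Psi(\cdot,z))$. The function $\partial_j\Psi(\cdot,z)$ has norm at most $C$ and vanishes at $0$. Split it into its linear part and a remainder, and apply (9) to the remainder. We obtain
$$
a\le Ce^{-R/2}+C\lambda a .
$$
For small $\lambda$ and large $r$, this contradicts $a\ge e^{-2\lambda R}$. Thus (7) holds.

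*Step 5: The constant $c$.* Let $Q=\widehat H/\widehat G$. By (4) and (7), $|\nabla_z[Q(y(z))]|\le e^{-\lambda R/2}$ for all large $r$ and real $|z|\le R$. At $z=0$ this gives
$$
\Big|\frac{\mathrm d}{\mathrm dr}Q(ru)\Big|\le|u|\,r^{d-1}e^{-\lambda\varepsilon r^d/2}.
$$
Hence $Q(ru)$ has a finite limit $c$. Integrating first along the ray and then in $z$, we get $|Q(y(z))-c|\le e^{-\lambda R/3}$ for all large $r$ and real $|z|\le R$. By (4),
$$
|\ell_z^{H-cG}(1)|\le e^{-\lambda R/5}
$$
at all these points. Lemma 3 now shows that $0\notin\operatorname{supp}(H-cG)$. ∎

### D. Completing the Proof

*Proof of Proposition 1.* (i) If $\nu\ne0$, choose $u\in\mathcal U$ for which its support has a top. Lemma 3 and (4) give a real point at which $\widehat\nu\ne0$.

(ii) Choose $u\in\mathcal U$ for which both supports have tops. These coincide by Lemma 4. By Lemma 5, some $\nu=H-cG$ vanishes near the common top. If $\nu\neq0$, then
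$$
\max_{\operatorname{supp}\nu}\Phi_d(\cdot,u)<\max_{\operatorname{supp}G}\Phi_d(\cdot,u).
$$
This inequality persists for nearby directions. Choose a nearby $u'\in\mathcal U$ for which $\operatorname{supp}\nu$ and $\operatorname{supp}G$ both have tops. These tops differ although $\widehat{x\nu}=m_G\widehat\nu$, contradicting Lemma 4. ∎

*Proof of Theorem 1.* We first show that the filters determine the law. Suppose that $\mathcal E_t^{\pi'}\equiv\mathcal E_t^\pi$ for all $t\in\mathbb N_T$. We prove by induction on $t$ that both laws give the same density to $\mathbf y_{0:t}$.

Fix $y_{0:t-1}$. Let $G$ and $H$ be the $x_t$-marginals of $\prod_{i<t}k_i(x_i,y_i)\,\pi$ and $\prod_{i<t}k_i(x_i,y_i)\,\pi'$. They have the same posterior mean for every $y_t$, so they are proportional by Proposition 1(ii). Their total masses are the two densities of $\mathbf y_{0:t-1}$, which agree by induction; for $t=0$ both masses are $1$. Hence $G=H$, and integrating $k_t(\cdot,y_t)$ completes the induction step.

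It follows that $\pi-\pi'$ annihilates every product $\prod_{t\le T}k_t(x_t,y_t)$. By Proposition 1(i) and the Hahn–Banach theorem, the functions $k_t(\cdot,y)$ span a dense subspace of $C(\mathcal Z)$ for each $t$. The products therefore span a dense subspace of $C(\mathcal Z^{T+1})$, and $\pi'=\pi$.

We turn to the equivalences. Statements 3 and 4 are equivalent by Skorokhod's representation theorem. Statement 3 implies 2 because, over bounded sets of observations, the integrands in (1) are bounded and equicontinuous and the denominators are bounded below. Clearly 2 implies 1.

Finally, assume 1, and let $\pi'$ be a subsequential weak limit of $\pi^{\mathtt A}$. Along that subsequence the filters converge pointwise to $\mathcal E_t^{\pi'}$. The observations have a density, so $\mathcal E_t^{\pi'}=\mathcal E_t^\pi$ on a set of positive Lebesgue measure. Both functions are real analytic in the observations, so they agree everywhere. Thus $\pi'=\pi$, and compactness gives statement 3. ∎

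## V. Proof of Theorem 2

The notation of this section is independent of Section IV, and $t$ denotes a real variable.

The starting point is that exponential tilting preserves the independence of two summands. Let $b$ and $f$ be positive measures, and define $g$ by $g\cdot(b*f)=(2tb)*f$. Then
$$
\frac{\int g(s)e^{\zeta s}\,\mathrm d(b*f)(s)}{\int e^{\zeta s}\,\mathrm d(b*f)(s)}=\frac{\int2te^{\zeta t}\,\mathrm db(t)}{\int e^{\zeta t}\,\mathrm db(t)},\qquad\zeta\in\mathbb R. \tag{10}
$$
The right side does not involve $f$. We construct $b$, together with two measures $f$ and $h$, for which the corresponding functions $g$ are the same smooth diffeomorphism.

### A. The Construction

Let $\delta(t)=\min(t,1-t)$ and $\Delta(s)=\min(s,2-s)$. Put
$$
b_0(t)=f_0(t)=h_0(t)=\exp\Big(-\frac1t-\frac1{1-t}\Big),\qquad0<t<1,
$$
extended by zero, and let $B_0=b_0*b_0$. Choose a large integer $L_0\ge10$, and let $L_n=L_{n-1}^2$. At stage $n$ we abbreviate $L=L_n$. **No constant below depends on $n$ or on $L_0$.**

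By rescaling fixed bump functions, choose smooth $1$-periodic functions $\beta_n,\psi_n$ and a smooth cutoff $\chi_n$ on $[0,1]$ such that:

- $0\le\beta_n\le L$, its mean is $1$, and it is supported within distance $1/L$ of $\mathbb Z$.
- $0\le\psi_n\le1$, it equals $1$ within distance $3/L$ of $\mathbb Z$, and it is supported within distance $4/L$.
- $0\le\chi_n\le1$, it vanishes where $\delta\le1/L$, and it equals $1$ where $\delta\ge2/L$.
- The $j$-th derivatives of $\beta_n/L$, $\psi_n$ and $\chi_n$ are bounded by $C_jL^j$.

Set $a_n(t)=1+\chi_n(t)\big(\beta_n(L^3t)-1\big)$, and define recursively
$$
\begin{aligned}
b_n&=a_nb_{n-1},\\
f_n&=\big(1-\psi_n(L^3t)\big)f_{n-1}+\psi_n(L^3t)\,h_{n-1},\\
h_n&=\big(L^{-1}+(1-L^{-1})a_n\big)f_n .
\end{aligned}\tag{11}
$$
Since $\prod_{i=1}^nL_i\le L_n^2$, induction gives
$$
b_n=f_n=h_n=b_0\ \text{ where }\delta\le1/L_n,\qquad f_n,h_n\ge L_n^{-2}b_0. \tag{12}
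$$
We also have
$$
|\partial^j(\varphi/b_0)|\le C_jL_n^{2+4j},\qquad\varphi\in\{b_n,f_n,h_n\}. \tag{13}
$$
To see this, note that stage $i$ multiplies the triple by a matrix whose row sum norm is at most $L_i$, and whose $j$-th derivative has norm at most $C_jL_i^{1+4j}$. In Leibniz's rule at most $j$ factors are differentiated, and $\sum_{i\le n}L_i^4\le2L_n^4$.

Call a function $p$ *slow at stage $n$* if $p=b_0\tilde p$ with $|\partial^j\tilde p|\le C_jL^{1+2j}$ for all $j$. By (13), the functions $b_0,b_{n-1},f_{n-1},h_{n-1}$ and their products with $\chi_n$ are slow. Since $|\partial^jb_0|\le C_j\delta^{-2j}b_0$, slow functions satisfy
$$
|\partial^jp|\le C_jL\,(L^2+\delta^{-2})^j\,b_0. \tag{14}
$$

### B. Preliminary Estimates

**Lemma 6.** For $m\ge0$ and $0<s<2$,
$$
\int\big(\delta(t)^{-m}+\delta(s-t)^{-m}\big)b_0(t)b_0(s-t)\,\mathrm dt\le C_m\Delta(s)^{-m}B_0(s).
$$

*Proof.* We have $e^{-2/\delta}\le b_0\le e^{-1/\delta}$. Integrating over $|t-s/2|\le\Delta/4$ gives $B_0\ge(\Delta/2)e^{-16/\Delta}\ge e^{-18/\Delta}$. Where $\delta(t)\le\Delta/36$, it follows that
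$$
b_0(t)b_0(s-t)/B_0(s)\le e^{-1/(2\delta(t))},
$$
so this region contributes at most $C_mB_0$ to the first term. Elsewhere, $\delta(t)^{-m}\le(36/\Delta)^m$. The second term is symmetric to the first. ∎

Let $I_n=\{s:\Delta(s)\ge1/L_n\}$. A family of functions $F_n$ is called

- *moderate* if $|\partial^jF_n|\le C_jL_n^{C_j}$ for all $j$;
- *negligible* if $|\partial^jF_n|\le C_{j,m}L_n^{-m}$ for all $j$ and $m$.

The product of a moderate family and a negligible family is negligible. A moderate family that is bounded below by a fixed negative power of $L_n$ has a moderate reciprocal.

We write $F\approx F'$ if $(F-F')/B_0$ is negligible on the part of $I_n$ under discussion. Lemma 6 gives $|\partial^jB_0|\le C_jL^{2j}B_0$ on $I_n$. It therefore suffices to check that $|\partial^j(F-F')|\le C_{j,m}L^{-m}B_0$ for all $j$ and $m$.

Define
$$
[p,q](s)=\int(2t-s)\,p(t)q(s-t)\,\mathrm dt,\qquad\langle p,q\rangle=\big(p*q,\,[p,q]\big).
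$$
By symmetry, $[p,p]=0$. Convolution on $\mathbb R/\mathbb Z$ is denoted by $\circledast$.

**Lemma 7 (Averaging).** Let $p,q$ be slow, and let $P,Q$ be moderate and $1$-periodic. Then, on $I_n$,
$$
\big\langle p\,P(L^3\cdot),\ q\,Q(L^3\cdot)\big\rangle(s)\approx(P\circledast Q)(L^3s)\,\langle p,q\rangle(s). \tag{15}
$$
Also,
$$
\int p(t)P(L^3t)\,\mathrm dt=\int_0^1P\cdot\int p+O(1/L). \tag{16}
$$

*Proof.* The function $W(\tau,\tau')=P(\tau)Q(\tau'-\tau)-(P\circledast Q)(\tau')$ has mean zero in $\tau$. Let $W_m$ be its $m$-th periodic, mean zero primitive in $\tau$. Taking such a primitive does not increase the supremum norm. Hence $|\partial_{\tau'}^jW_m|\le C_jL^{C_j}$, uniformly in $m$.

Integrate by parts $m$ times. There are no boundary terms, because $b_0$ is flat at $0$ and $1$. The two components of the error in (15) become
$$
(-1)^mL^{-3m}\int\partial_t^m\big\{(2t-s)^\iota p(t)q(s-t)\big\}\,W_m(L^3t,L^3s)\,\mathrm dt,\qquad\iota=0,1.
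$$
By (14) and Lemma 6, the $j$-th derivative in $s$ is at most $C_{j,m}L^{C_j+2m-3m}B_0(s)$ on $I_n$. Since $m$ is arbitrary, (15) follows. The same integration by parts, applied to $P-\int_0^1P$, proves (16). ∎

The function $\beta_n-1$ has mean zero, so (15) gives $(b_n-b_{n-1})*b_0\approx0$ on $I_n$. Outside $I_n$ this difference vanishes. Summing over the stages, with $L_0$ large, we get $b_n*b_0\ge B_0/2$. Then (12) gives
$$
b_n*f_n,\ \ b_n*h_n\ \ge\ \frac{B_0}{2L_n^2}\qquad\text{on }(0,2). \tag{17}
$$

### C. The Key Lemma

Define
$$
\gamma_n=\frac{[b_n,f_n]}{b_n*f_n},\qquad\gamma_n'=\frac{[b_n,h_n]}{b_n*h_n},
$$
where the prime is a label. By (12), both vanish where $\Delta\le1/L_n$, so they are smooth on $[0,2]$. Also, $\gamma_0=\gamma_0'=0$.

**Lemma 8 (A Common Sensor).** The families $\gamma_n-\gamma_n'$ and $\gamma_n-\gamma_{n-1}$ are negligible on $[0,2]$.

*Proof.* Both vanish outside $I_n$. We split $I_n$ into two regions.

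*Near the ends: $1/L_n\le\Delta(s)\le1/L_{n-1}$.* Here $\gamma_{n-1}=0$. The integrals involve only points with $\delta\le1/L_{n-1}$. At those points, with $P=\beta_n-1$,
$$
b_n=b_0+\chi_nb_0P(L^3\cdot),\qquad f_n=b_0,\qquad h_n=b_0+(1-L^{-1})\chi_nb_0P(L^3\cdot).
$$
Expand the brackets and apply (15). The mixed terms average to zero because $P$ has mean zero. The other terms average to multiples of $[b_0,b_0]=0$ or $[\chi_nb_0,\chi_nb_0]=0$. By (17), both $\gamma_n$ and $\gamma_n'$ are negligible here.

*Away from the ends: $\Delta(s)\ge1/L_{n-1}=L^{-1/2}$.* We may replace $\chi_n$ by $1$ in stage $n$ of (11), at the cost of errors $\approx0$. Indeed, let $\delta_*=\min(\delta(t),\delta(s-t))$. The integrands change only where $\delta_*\le2/L$, and the $j$-th $s$-derivative of the change is at most $C_jL^{C_j}\delta_*^{-2j}b_0(t)b_0(s-t)$. Bound the indicator of that region by $(2/(L\delta_*))^m$. Lemma 6 then bounds the integral by $C_{j,m}L^{C_j-m/2}B_0$, for any $m$.

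Let $\omega=L^{-1}+(1-L^{-1})\beta_n$. The construction is designed to give the exact identity
$$
\beta_n\circledast(\omega\psi_n)=(\beta_n\circledast\omega)(\beta_n\circledast\psi_n). \tag{18}
$$
To verify it, note that convolution with $\beta_n$ averages over a window of radius $1/L$. If the center of the window is within $2/L$ of $\mathbb Z$, then $\psi_n=1$ throughout the window. Otherwise, $\omega=1/L$ throughout the window.

Put $\theta=(\beta_n\circledast\psi_n)(L^3s)\in[0,1]$ and $\Omega=(\beta_n\circledast\omega)(L^3s)\ge1/L$, and let
$$
V=(V_1,V_2)=(1-\theta)\langle b_{n-1},f_{n-1}\rangle+\theta\langle b_{n-1},h_{n-1}\rangle.
$$
By (15) and (18),
$$
\langle b_n,f_n\rangle\approx V,\qquad\langle b_n,h_n\rangle\approx\Omega V .
$$
After division by $B_0$, all four vectors are moderate, by (13) and Lemma 6. Their first components are then at least $1/(2L^2)$, by (17). The factor $\Omega$ cancels when we take ratios. Thus both $\gamma_n$ and $\gamma_n'$ differ negligibly from
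$$
\frac{V_2}{V_1}=\gamma_{n-1}+\frac{\theta\,(b_{n-1}*h_{n-1})}{V_1}\,(\gamma_{n-1}'-\gamma_{n-1}). \tag{19}
$$

This proves that $\gamma_n-\gamma_n'$ is negligible. No induction on $n$ was used for this estimate, so its constants do not accumulate. Since $L_n=L_{n-1}^2$, the family $\gamma_{n-1}'-\gamma_{n-1}$ is also negligible at stage $n$. Its coefficient in (19) is moderate, which proves the second claim. ∎

### D. Completing the Proof

**Lemma 9 (The Limit Measures).** Let $L_0$ be large. Then $f_n\to f$ in $L^1$, and along a subsequence $b_n\to b$ and $h_n\to h$ weakly. The three limits are nonzero. The measure $b*f$ is absolutely continuous, and $b*h$ is singular.

*Proof.* Wherever $a_n\ne0$, either $\delta<2/L$ or $\psi_n(L^3t)=1$. In both cases $f_n=h_{n-1}$, using (12) in the first. Therefore
$$
h_n=L^{-1}f_n+(1-L^{-1})a_nh_{n-1}. \tag{20}
$$
By (16), $\int a_np=\int p+O(1/L)$ for every slow $p$. By (11), (16) and (20), each of the three masses at stage $n$ is thus a convex combination of the masses at stage $n-1$, up to $O(1/L_n)$. All masses consequently equal $\int b_0+O(1/L_1)$. Moreover,
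$$
\|f_n-f_{n-1}\|_1\le\int\psi_n(L^3t)(f_{n-1}+h_{n-1})\,\mathrm dt=O(1/L_n).
$$
This gives the stated nonzero limits, and $b*f$ is absolutely continuous.

Let $E_n$ be the closed support of $a_n$ in $[0,1]$. For $m\ge n$, the function $b_m$ vanishes outside $E_n$. By (20),
$$
h_m\ge\Big(\prod_{i=n}^m(1-L_i^{-1})\,a_i\Big)h_{n-1}. \tag{21}
$$
The argument for (13) shows that each partial product $a_{i-1}\cdots a_nh_{n-1}$ is slow at stage $i$. Hence the right side of (21) has mass $\int h_{n-1}+O(1/L_n)$. By (20), so does the left side. The right side vanishes outside $E_n$, so $h_m$ has mass $O(1/L_n)$ there.

Passing to the limit on the open complement, we get $b(E_n^c)=0$ and $h(E_n^c)=O(1/L_n)$. By the Borel–Cantelli lemma, $b$-almost every and $h$-almost every $t$ belongs to $E_n$ for all large $n$. Such a point satisfies $\operatorname{dist}(L_n^3t,\mathbb Z)\le1/L_n$ for all large $n$. This includes $t=0$ and $t=1$, because $L_n$ is an integer. Thus $b*h$ is carried by
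$$
\big\{s\in[0,2]:\operatorname{dist}(L_n^3s,\mathbb Z)\le2/L_n\text{ for all large }n\big\},
$$
which has Lebesgue measure zero. ∎

*Proof of Theorem 2.* By Lemma 8, $\gamma_n$ and $\gamma_n'$ converge in $C^\infty[0,2]$ to the same function $\gamma$. It satisfies $\gamma(0)=\gamma(2)=0$ and $\|\gamma\|_{C^j}\le C_j/L_1$ for every $j$. For large $L_0$, the map $g(s)=s+\gamma(s)$ is therefore a smooth diffeomorphism of $[0,2]$, and $\mu=g^{-1}$ is as close to the identity as required.

By definition,
$$
(s+\gamma_n)(b_n*f_n)=(2tb_n)*f_n,\qquad(s+\gamma_n')(b_n*h_n)=(2tb_n)*h_n .
$$
In the limit, $g\cdot(b*f)=(2tb)*f$ and $g\cdot(b*h)=(2tb)*h$. Hence (10) holds for both $f$ and $h$, with the same $g$.

Let $p$ and $p'$ be the images under $g$ of the probability measures proportional to
$$
e^{s^2/(2\sigma^2)}\,(b*f)(\mathrm ds)\qquad\text{and}\qquad e^{s^2/(2\sigma^2)}\,(b*h)(\mathrm ds).
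$$
By Lemma 9, $p$ is absolutely continuous and $p'$ is singular. The exponential weight cancels the quadratic term in the Gaussian likelihood. Under either prior, the posterior mean given $y$ is therefore the right side of (10) at $\zeta=y/\sigma^2$. For an i.i.d. state, (1) is this posterior mean evaluated at the latest observation. ∎

## VI. Conclusion

For analytic embedding sensors, an approximate MMSE filter is asymptotically optimal exactly when its state approximation converges in law. The sufficient condition of Kalogerias and Petropulu is then also necessary, up to coupling, whatever the state dynamics. An arbitrarily small smooth perturbation of a linear sensor can destroy this equivalence, and allows mutually singular state models to produce identical estimates. We have not classified the analytic sensors outside Definition 1. We also do not know whether both laws in Theorem 2 can be replaced by distinct smooth densities.

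## Appendix: Proof of Theorem 3

The argument of Section IV.D applies once both parts of Proposition 1 are available, with part (ii) needed only when $G$ has a strictly positive $C^1$ density.

Use an affine function $\theta\in[0,1]$ of $\mu_t(x)$ as the coordinate, oriented so that $x=g(\theta)$ with $g\in C^2$ and $g'>0$. After absorbing positive factors, the likelihood is $e^{\zeta\theta}$ with $\zeta\in\mathbb R$, and $G$ has a strictly positive $C^1$ density $p$. Part (i) is the uniqueness theorem for Laplace transforms.

For part (ii), let $\mathcal V$ be the linear space of signed measures $\nu$ on $[0,1]$ with $(g\nu)*G=\nu*(gG)$. It contains $G$ and every $H$ with the same posterior mean. We show that $\dim\mathcal V=1$.

For $\nu\in\mathcal V$ and almost every $s\in(0,1)$,
$$
\int_{[0,s]}K(s,\theta)\,\mathrm d\nu(\theta)=0,\qquad K(s,\theta)=\big(g(\theta)-g(s-\theta)\big)p(s-\theta).
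$$
With $c=g'(0)p(0)>0$, we have $K(s,s)=cs+O(s^2)$, $K(s,s)\ge s/C$ and $\partial_sK=-c+O(s)$. Differentiate the equation in the sense of distributions. It follows that $\nu$ has a density $v$ on $(0,1)$, and that $F(s)=\nu([0,s])$ satisfies, almost everywhere,
$$
\Big|v(s)-\frac{F(s)}s\Big|\le C|\nu|([0,s]),\qquad\Big|\Big(\frac Fs\Big)'\Big|\le\frac{C|\nu|([0,s])}{s}. \tag{22}
$$
The second bound gives $F(s)/s=O(\log(2/s))$. Hence $\nu(\{0\})=0$ and $v(s)=O(\log(2/s))$. Using (22) again, $(F/s)'$ is integrable. Thus $v$ is bounded, and the limit $\alpha(\nu)=\lim_{s\downarrow0}F(s)/s$ exists.

Suppose that $\alpha(\nu)=0$, and let $v^*(s)$ be the essential supremum of $|v|$ on $(0,s)$. Then (22) gives $v^*(s)\le C\int_0^sv^*$, so $v=0$ by Gronwall's inequality. Only an atom at $1$ could remain. But $\delta_1\notin\mathcal V$, because the posterior mean under $G$ is strictly less than $g(1)$. The linear functional $\alpha$ is therefore injective on $\mathcal V$. ∎
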